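# Survivable Hierarchical Networks in General Graphs: Approximation and Integrality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of a two-level network over a given graph whose edges can each be used once. Concentrators are installed, each is joined to a root by $k$ edge-disjoint backbone paths, and users are assigned to concentrators. Backbone and assignment costs are proportional to the same edge lengths, and backbone paths may cross nodes that hold no concentrator. For every $k\ge2$, with arbitrary demands and installation costs, we give a randomized polynomial algorithm whose expected cost is $O(k)$ times the optimum. To our knowledge, the best previous ratio was polylogarithmic for $k=2$, and none was known for larger $k$. We show that the ratio must grow with $k$ unless P = NP. Finally, when installation costs are zero, we prove that the cut relaxation has a bounded integrality gap for $k=2$ and $k=3$, and an unbounded one for every $k\ge4$. For $k=2$ the gap is at most 22.

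**Keywords:** Hierarchical network; survivability; connected facility location; approximation algorithm; integrality gap; cut inequality

## 1. INTRODUCTION

In a two-level telecommunications network, users send their traffic to concentrators, and a backbone carries it between the concentrators. A backbone failure affects many users, so the backbone should contain several disjoint routes. Fouilhoux, Karasan, Mahjoub, Özkök, and Yaman [8] modeled this situation by the 2-edge connected star subgraph problem (2ECSSP), a relaxation of the ring star problem [15]. They formulated it with cut inequalities that couple the backbone and assignment variables. In their experiments every pair of nodes is a potential link, installation is free, and both kinds of cost are multiples of one distance. The bounds they report are very close to the optimum.

Backbone links usually have to follow an existing infrastructure, such as ducts or roads, and two cables in one duct fail together. This article asks how much of the good behavior seen in [8] survives in that setting. If the potential links form an arbitrary graph, is the cut relaxation still within a constant factor of the optimum? Can the problem be approximated within a constant, and what changes when $k$ disjoint routes are required?

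Without survivability, the problem is connected facility location, for which constant ratios are well known [7, 9, 11, 20]. They extend to survivable backbones when links can be duplicated, as one can take $k$ copies of a tree. They also extend to $k=2$ in complete metric graphs, where a doubled tree can be shortcut to a ring. Neither argument works in a general graph. There, a node may be very expensive to protect although its neighbor is cheap, so concentrators cannot be chosen by distance alone.

The closest earlier work is that of Gupta, Krishnaswamy, and Ravi [10]. Using tree embeddings, they obtained a polylogarithmic ratio for connected facility location with a 2-edge connected core in general graphs. We know of no improvement of this ratio, and of no result for $k\ge3$. Chimani et al. [4] give exact methods for a related 2-connected model. Chen et al. [2] connect pairs of node sets by $k$ edge-disjoint paths, with a ratio polynomial in $k$ and in the logarithm of the input size. Their paths may start at different nodes of a set, whereas ours must start at one concentrator. Once the concentrators are fixed, Jain's algorithm [13] has ratio 2 for every $k$.

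We obtain three results, all for backbone and assignment costs derived from the same edge lengths. First, we give a randomized $O(k)$-approximation algorithm that allows arbitrary demands and installation costs (Theorem 1). In particular, the polylogarithmic ratio for $k=2$ becomes a constant. Second, without installation costs, the cut relaxation has a bounded integrality gap for $k=2,3$ and for no larger $k$ (Theorems 2–4). For $k=2$ this bounds the gap of the formulation of [8] by 22 on every such instance. Third, in contrast with Jain's theorem, no ratio independent of $k$ is possible unless P = NP (Theorem 5 and Corollary 2).

Several ingredients come from earlier work. We cluster users by the filtering technique of [9, 19], with radii in the spirit of [17]. Lemma 5 is a version, with end costs, of the bound on connecting each terminal to the other terminals in [1, 5]. We combine it with a sampling argument of the type used in [11], and with random terminal classes that avoid small cuts, as in [6]. The proof of Theorem 3 follows Nutov's idea [18] of uncrossing deficient sets once they contain many terminals. The main new step is to give each candidate concentrator a local price, such that the sum of these prices and one shared term pays for a feasible backbone.

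Section 2 gives the model, and Section 3 derives a set of centers from its relaxation. The approximation algorithm is presented in Section 4. Section 5 treats the integrality gap, Section 6 gives the hardness results, and Section 7 concludes.

## 2. NOTATION AND MATHEMATICAL MODEL

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, with a root $0$ and edge lengths $\ell_e\ge0$. We write $d(i,j)$ for the shortest path distance, and let $K(i,t)=\{j: d(i,j)\le t\}$. For $S\subseteq V$, $\delta(S)$ and $E(S)$ are the sets of edges with exactly one and with two ends in $S$. The incidence vector of $F\subseteq E$ is $\chi(F)$. For a vector $z$, we let $z(F)=\sum_{e\in F}z_e$ and $\ell z=\sum_e\ell_ez_e$, and we use the same notation for sums over nodes. Two nodes are *$k$-edge connected* in $B\subseteq E$ if $B$ contains $k$ edge-disjoint paths between them.

Each node $i$ has a demand $w_i\ge0$ and an installation cost $f_i\in[0,\infty]$, with $f_0=0$. All finite data are rational. Given $k\ge2$, the *$k$-edge connected star problem on a network* ($k$ECSN) asks for a set of concentrators $C\ni0$ and a backbone $B\subseteq E$ in which every node of $C\setminus\{0\}$ is $k$-edge connected to $0$. The cost to be minimized is

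$$\ell(B)+f(C)+\sum_{i\in V}w_i\,d(i,C).$$

We denote the optimum by OPT. A positive factor in front of $\ell(B)$ can be absorbed by rescaling $w$ and $f$. Nodes that the backbone merely crosses are not charged.

Suppose that $k=2$ and $f\equiv0$. The nodes that are 2-edge connected to $0$ in $B$ induce a 2-edge connected subgraph of $(V,B)$. We may make all of them concentrators and discard the other edges. Hence in this case the problem is the 2ECSSP with links restricted to $E$, link costs $\ell_e$, and assignment costs $w_id(i,j)$. When $f\not\equiv0$ the models differ, because [8] charges every backbone node.

Write $y_i(S)=\sum_{j\in S}y_{ij}$. The *cut relaxation* is

$$\min\ \ell x+\sum_{i,j\in V}w_i\,d(i,j)\,y_{ij}\tag{1}$$

$$\text{s.t.}\quad y_i(V)=1\quad\forall i\in V,\qquad y_{00}=1,\tag{2}$$

$$x(\delta(S))\ge k\,y_i(S)\quad\forall S\subseteq V\setminus\{0\},\ i\in S,\tag{3}$$

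$$0\le x\le1,\qquad y\ge0.\tag{4}$$

For $k=2$, these constraints are all part of the formulation in [8]. Inequalities (3) can be separated by minimum cut computations, as in [8, 15], so the relaxation is solvable in polynomial time. We fix a rational optimal solution $(x,y)$ and set

$$L=\ell x,\qquad D_i=\sum_jd(i,j)y_{ij},\qquad A=\sum_iw_iD_i.$$

Clearly $L+A\le\mathrm{OPT}$.

A vector $z\ge0$ *covers* a set $S$ if $\sum_{e\in\delta(S)}\min\{z_e,1\}\ge k$. We use four known results.

**Fact 1** (Jain [13]). Let $k\ge1$ and $C\subseteq V$. Suppose that $z$ covers every $S\subseteq V\setminus\{0\}$ that meets $C$. Then one can find in polynomial time, without knowing $z$, a set $B$ with $\ell(B)\le2\ell z$ in which every node of $C\setminus\{0\}$ is $k$-edge connected to $0$.

**Fact 2** (Lovász [16], Cherkassky [3]). Consider a multigraph with a set of terminals, in which every other node has even degree. There are edge-disjoint paths, each joining two distinct terminals and having no terminal as an inner node, with the following property. The number of paths ending at each terminal equals the minimum size of a cut separating it from the other terminals.

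**Fact 3** (Williamson et al. [22]). Let $\mathcal F$ be an *uncrossable* family of nonempty subsets of $V\setminus\{0\}$. That is, for $X,Y\in\mathcal F$, either $X\cap Y,X\cup Y\in\mathcal F$ or $X\setminus Y,Y\setminus X\in\mathcal F$. If $E'\subseteq E$ and $z\ge0$ satisfy $z(\delta(X)\cap E')\ge1$ for all $X\in\mathcal F$, then some subset of $E'$ of length at most $2\ell z$ meets all these cuts.

**Fact 4** (Jain et al. [14]). Metric uncapacitated facility location with arbitrary demands has a polynomial algorithm with ratio less than 2.

## 3. SELECTION OF CENTERS

This section depends on two parameters, $\gamma\ge2$ and $W>0$, which are fixed separately in each application.

### 3.1. Radii and Nets

Let $s_i$ be the least $t\ge0$ such that $K(i,t)$ contains the root or has total demand at least $W$. Put

$$r_i=\max\{s_i,\gamma D_i\},\qquad R=\sum_iw_ir_i.$$

Note that $r_0=0$.

**Lemma 1.** $R\le\gamma A+2WL/k$.

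**Proof.** For $t<s_i$, inequality (3) applies to $K(i,t)$ and $i$. Hence

$$\int_0^{s_i/2}x(\delta(K(i,t)))\,dt\ \ge\ k\sum_jy_{ij}\,(s_i/2-d(i,j))^+\ \ge\ k\,(s_i/2-D_i)^+.\tag{5}$$

Regard each edge $e$ as a segment of length $\ell_e$. If $e=uv$ leaves $K(i,t)$ at $u$, then the point of $e$ at offset $t-d(i,u)$ from $u$ is within distance $t$ of $i$. So the contribution of $e$ to the integral is at most $x_e$ times the length of the set of points $p\in e$ with $d(i,p)<s_i/2$.

Fix a point $p$, and let $I=\{i:d(i,p)<s_i/2\}$. If $i\in I$ has the largest $s_i$, then all nodes of $I$ are at distance less than $s_i$ from $i$. Thus $w(I)<W$. Multiplying (5) by $w_i$ and summing, we get $k\sum_iw_i(s_i/2-D_i)^+\le WL$. The lemma follows because $r_i\le\gamma D_i+2(s_i/2-D_i)^+$. ■

Let $\rho\in\mathbb R^V$ satisfy $\rho\ge s$ and $\rho_0=0$. Scan the nodes by nondecreasing $\rho_i$, starting with the root. Select $i$ if $d(i,j)>2\rho_i$ for every $j$ selected before. We denote the set of selected nodes by $N(\rho)$.

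**Lemma 2.** *The set $N(\rho)$ contains $0$ and has the following properties.*

*(a) Distinct $i,j\in N(\rho)$ satisfy $d(i,j)>\rho_i+\rho_j$. Hence the balls $K(j,\rho_j)$, $j\in N(\rho)$, are disjoint.*

*(b) For each $i\in V$ there is $j\in N(\rho)$ with $\rho_j\le\rho_i$ and $d(i,j)\le2\rho_i$.*

*(c) $\sum_{j\in N(\rho)}\rho_j\le\frac2W\sum_{i\in V}w_i\rho_i$.*

**Proof.** Properties (a) and (b) follow from the selection rule. For (c), let $j\in N(\rho)\setminus\{0\}$. The ball $K(j,\rho_j)$ avoids the root by (a), so its demand is at least $W$.

Suppose that a node $i$ of this ball has $\rho_i<\rho_j/2$. By (b), some selected $j'$ has $\rho_{j'}\le\rho_i$ and $d(i,j')<\rho_j$. Then $j'$ precedes $j$ and $d(j,j')<2\rho_j$, a contradiction. So the ball contributes at least $W\rho_j/2$ to $\sum_iw_i\rho_i$. Summing over the disjoint balls gives (c). ■

The nodes of $N=N(r)$ will be called *centers*. For $a\in N$ we write $K_a=K(a,r_a)$. By Lemma 2(c), $r(N)\le2R/W$.

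### 3.2. Cuts Containing Many Centers

For $a\in N$ and $u\in V$, fix a shortest $a$–$u$ path $Q_{au}$, and define

$$q=\sum_{a\in N}\sum_{u\in V}y_{au}\,\chi(Q_{au}).$$

Then $\ell q=\sum_{a\in N}D_a\le r(N)/\gamma$. If $u\in K_a$, then $Q_{au}\subseteq E(K_a)$. Therefore, for any set $S$ containing a center $a$,

$$q(\delta(S))\ge1-y_a(S),\qquad q(\delta(S)\cap E(K_a))\ge y_a(K_a\setminus S).\tag{6}$$

Markov's inequality gives $y_a(K_a)\ge1-1/\gamma$. We also need the following observation:

$$x(\delta(S))\ge k-\tfrac12\quad\Longrightarrow\quad 2x\text{ covers }S.\tag{7}$$

Indeed, suppose that only $m<k$ edges of the cut have $x_e\ge1/2$. The others carry at least $k-\frac12-m$, so the truncated sum is at least $m+2(k-\frac12-m)\ge k$.

**Lemma 3.** *Let $\gamma\ge4k$ and $z^0=2x+4kq$. Then $\ell z^0\le2L+r(N)$, and $z^0$ covers every $S\subseteq V\setminus\{0\}$ that contains at least $k$ centers.*

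**Proof.** The bound on $\ell z^0$ is immediate. If some center $a\in S$ has $y_a(S)\ge1-1/(2k)$, then $2x$ covers $S$ by (3) and (7). Otherwise every center $a\in S$ has $y_a(K_a\setminus S)\ge1/(4k)$. By (6), $4kq$ then has value at least 1 on $\delta(S)\cap E(K_a)$. These edge sets are disjoint, and there are at least $k$ of them. ■

## 4. APPROXIMATION ALGORITHM

In this section we take $\gamma=4k$ and $W=k^2$. Lemma 3 pays for all cuts that contain many centers, wherever the concentrators are placed. We charge the remaining cuts to the individual concentrators.

### 4.1. Fans and Prices

Take a shortest path forest rooted at $N$, with one center in each tree. For $u\in V$, let $\pi(u)$ be the center of its tree and $P(u)$ the tree path from $u$ to $\pi(u)$. This path has length $\tau(u)=d(u,N)$.

For $v\ne0$ and $Z\subseteq V$, a *$(v,Z)$-fan* is a family of $k$ edge-disjoint paths that start at $v$ and end in $Z\cup\{0\}$. Paths without edges are allowed and may be repeated. A path $Q$ ending at $u$ has *price* $\ell(Q)/k+\tau(u)$, and the price of a fan is the sum of the prices of its paths.

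Let $\varphi(v,Z)$ be the least price of a $(v,Z)$-fan, or $\infty$ if there is none. This is the value of a minimum cost flow problem with unit edge capacities. So it can be computed in polynomial time, and it is at most the price of any fractional flow of value $k$ that respects these capacities.

---

**Algorithm 1.** Design of a $k$-edge connected/star network

1. Solve (1)–(4), and compute $N$ and the forest.
2. Give each center one of $3k$ colors, independently and uniformly at random. Let $V_h$ be the set of nodes $u$ such that $\pi(u)$ has color $h$.
3. Set $\lambda(0)=0$, and $\lambda(v)=\sum_{h=1}^{3k}\varphi(v,V_h)$ for $v\ne0$.
4. Apply Fact 4 with distances $d$, demands $w$, and opening costs $f_v+2\lambda(v)$, omitting nodes of infinite cost. Let $C$ consist of the opened nodes and the root.
5. Apply Fact 1 to $C$ to obtain $B$. Return $(C,B)$.

---

**Lemma 4.** *For every coloring, Step 5 finds a feasible backbone, and $\ell(B)\le4L+2r(N)+2\lambda(C)$.*

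**Proof.** Fix $v\in C\setminus\{0\}$. Let $F_h$ be the edge set of a cheapest $(v,V_h)$-fan, and let $T_h$ be the union of the paths $P(u)$ over the ends $u$ of this fan. Since $P(0)$ is empty, $T_h$ lies in trees whose centers have color $h$. So the sets $T_h$ are pairwise disjoint. Define

$$z^v=\sum_{h=1}^{3k}\Big(\tfrac1k\chi(F_h)+\chi(T_h)\Big).$$

We have $\ell z^v\le\lambda(v)$.

Let $v\in S\subseteq V\setminus\{0\}$. We claim that $z^0$ or $z^v$ covers $S$. If $S$ contains at least $k$ centers, then $z^0$ covers it by Lemma 3. If $\delta(S)$ meets at least $k$ of the sets $T_h$, then $z^v$ covers it.

In the remaining case, there are at least $3k-2(k-1)>k$ colors $h$ such that $S$ contains no center of color $h$ and $\delta(S)\cap T_h=\emptyset$. For such a color, every end $u$ of the fan lies outside $S$. Indeed, either $u=0$, or $P(u)$ joins $u$ to a center of color $h$ without crossing $\delta(S)$. Hence $|F_h\cap\delta(S)|\ge k$. The average of $\chi(F_h)$ over $k$ such colors is bounded by $\min\{z^v,1\}$ and has value at least $k$ on $\delta(S)$. This proves the claim.

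The lemma follows from Fact 1, applied to $z^0+\sum_{v\in C\setminus\{0\}}z^v$. ■

### 4.2. Analysis of the Cost

It remains to show that the facility location instance of Step 4 has a cheap solution. The difficulty is that the prices are added up, whereas concentrators share the edges of an optimal backbone.

**Lemma 5.** *Suppose that every node of $U\subseteq V\setminus\{0\}$ is $k$-edge connected to $0$ in $B^*$. Then*

$$\sum_{v\in U}\varphi(v,U\setminus\{v\})\le\tfrac2k\,\ell(B^*)+k\,\tau(U).$$

**Proof.** Take two copies of each edge of $B^*$. For each $v\in U$, join a new node $v'$ to $v$ by $2k$ parallel edges. Apply Fact 2 with the nodes $v'$ and the root as terminals. The minimum cut separating $v'$ from the other terminals has size exactly $2k$, so exactly $2k$ paths end at $v'$. Now delete the new edges from the paths.

The $2k$ paths of $v$, each with weight $1/2$, form a flow of value $k$ from $v$ to $(U\setminus\{v\})\cup\{0\}$. This flow respects the unit capacities, so its price is at least $\varphi(v,U\setminus\{v\})$.

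Add up these prices. Each path is counted at most twice, and the paths have total length at most $2\ell(B^*)$. So the length terms sum to at most $2\ell(B^*)/k$. Each $u\in U$ is the far end of at most $2k$ paths of weight $1/2$, and $\tau(0)=0$. So the end terms sum to at most $k\tau(U)$. ■

**Theorem 1.** *For every $k\ge2$, Algorithm 1 runs in polynomial time and returns a feasible solution of $k$ECSN with expected cost at most $340k\cdot\mathrm{OPT}$.*

**Proof.** Let $(C^*,B^*)$ be an optimal solution. Define

$$\rho_i=2d(i,C^*)+2r_i,\qquad R^*=\sum_iw_i\rho_i.$$

By Lemma 1, $R\le4kA+2kL\le4k\,\mathrm{OPT}$. Hence $R^*\le(8k+2)\,\mathrm{OPT}\le9k\,\mathrm{OPT}$.

For $j\in N(\rho)\setminus\{0\}$, let $v_j$ be a node of $C^*$ nearest to $j$, and let $U$ be the set of these nodes. Note that $U$ does not depend on the coloring. Lemma 2(b) gives $d(j,N)\le2r_j$, so

$$\tau(v_j)\le d(j,C^*)+2r_j\le\rho_j,\qquad d(j,\pi(v_j))\le d(j,C^*)+\tau(v_j)\le\rho_j.$$

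Thus both $v_j$ and $\pi(v_j)$ lie in $K(j,\rho_j)$. These balls are disjoint and avoid the root. It follows that $0\notin U$ and that the centers $\pi(v)$, $v\in U$, are distinct. So the nodes of $U$ receive independent colors. Moreover, Lemma 2(c) gives $\tau(U)\le2R^*/k^2$.

Fix a color $h$, and let $U_h=U\cap V_h$. For $v\in U$ we have $\varphi(v,V_h)\le\varphi(v,U_h\setminus\{v\})$. The right-hand side is independent of the event $v\in U_h$, which has probability $1/(3k)$. Applying Lemma 5 to $U_h$, we obtain

$$\mathbb E\sum_{v\in U}\varphi(v,V_h)\ \le\ 3k\,\mathbb E\sum_{v\in U_h}\varphi(v,U_h\setminus\{v\})\ \le\ 6\ell(B^*)+k\,\tau(U).$$

Summing over the $3k$ colors yields $\mathbb E\,\lambda(U)\le18k\,\ell(B^*)+6R^*$.

By Lemma 2(b), each node $i$ is within distance $2\rho_i$ of some $j\in N(\rho)$ with $\rho_j\le\rho_i$. This $j$ is within distance $\rho_j/2$ of $U\cup\{0\}$. So opening $U\cup\{0\}$ in Step 4 gives an assignment cost of at most $\frac52R^*$. The optimum $\Phi$ of the instance in Step 4 therefore satisfies

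$$\mathbb E\,\Phi\le f(C^*)+36k\,\ell(B^*)+\tfrac{29}2R^*\le167k\,\mathrm{OPT}.$$

By Lemma 4 and Fact 4, the returned solution costs at most $4L+2r(N)+2\Phi$. As $r(N)\le2R/k^2\le4\,\mathrm{OPT}$, its expected cost is at most $(12+334k)\,\mathrm{OPT}\le340k\,\mathrm{OPT}$. Every step takes polynomial time. ■

## 5. INTEGRALITY GAP OF THE CUT RELAXATION

Throughout this section, $f\equiv0$. We begin with a fractional solution that explains why the analysis above compares with OPT and not only with $L+A$.

**Theorem 2.** *For every $k\ge4$, the integrality gap of (1)–(4) is unbounded.*

**Proof.** Take a path $u_1,\dots,u_k$ of edges of length zero, and join each $u_j$ to the root by an edge of length 1. The only positive demand is $w$, at $u_1$. Every $u_j$ has degree at most 3, so only the root can be a concentrator, and $\mathrm{OPT}=w$.

Now set every edge variable to 1, assign a fraction $1/k$ of $u_1$ to each $u_j$, and assign the other nodes to the root. Every $S\subseteq V\setminus\{0\}$ has $|\delta(S)|\ge|S|$, so (3) holds. This solution costs $k$, and $w$ is arbitrary. ■

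In this example, $k$ paths leave a small tree but cannot be brought together at one node. Two or three paths can always be brought together, and this is what makes the gap bounded for $k\le3$.

In both proofs below, we install the root and one concentrator $t_a\in K_a$ for each $a\in N\setminus\{0\}$. By Lemma 2(b), each node $i$ is then within distance $3r_i$ of a concentrator. So the assignment cost is at most $3R$.

### 5.1. Two Edge-Disjoint Paths

**Theorem 3.** *For $k=2$ and $f\equiv0$, a solution of cost at most $22(L+A)$ can be found in deterministic polynomial time.*

**Proof.** Take $\gamma=4$ and $W=3$. By (3) and (6), the vector $x/2+q$ has value at least 1 on $\delta(S)$ whenever $S\subseteq V\setminus\{0\}$ contains a center. So Fact 1, with requirement 1, gives a tree $T$ containing $N$ with $\ell(T)\le L+2\ell q$.

For $a\in N\setminus\{0\}$, let $t_a$ be the last node of $K_a$ on the path of $T$ from $a$ to $0$. The part of this path after $t_a$ has no edge in $E(K_a)$. Let $H$ be the union of $T$ and the paths $Q_{at_a}$.

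We claim that $\chi(H)+2x+4q$ covers every $S\subseteq V\setminus\{0\}$ that contains some $t_a$. The cut $\delta(S)$ contains an edge $e$ of the path of $T$ from $t_a$ to $0$, and $e\notin E(K_a)$. We may assume that $e$ is the only edge of $H$ in the cut. Then $Q_{at_a}$ does not cross the cut, so $a\in S$. By (3) and (6),

$$(x+2q)(\delta(S)\setminus\{e\})\ \ge\ 2y_a(S)-1+2y_a(K_a\setminus S)\ \ge\ 2y_a(K_a)-1\ \ge\ \tfrac12.$$

Hence the edges other than $e$ contribute at least 1 to the truncated sum, which proves the claim.

Apply Fact 1 with the lengths of the edges of $H$ set to zero. This completes $H$ to a feasible backbone at an additional cost of at most $4L+8\ell q$. The length of the backbone is at most

$$5L+10\,\ell q+r(N)\le5L+\tfrac72\,r(N)\le5L+\tfrac73R.$$

By Lemma 1, $R\le4A+3L$. So the total cost is at most $5L+\frac{16}3R\le21L+\frac{64}3A$. ■

The relaxation in [8] contains all of our constraints, so we have the following.

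**Corollary 1.** *Consider the 2ECSSP with links restricted to the edges of a connected graph, link costs $\ell_e\ge0$, and assignment costs $w_id(i,j)$ with $w_i\ge0$. The linear relaxation of [8] has integrality gap at most 22 on these instances.*

### 5.2. Three Edge-Disjoint Paths

**Theorem 4.** *For $k=3$ and $f\equiv0$, $\mathrm{OPT}\le432(L+A)$.*

**Proof.** Take $\gamma=24$ and $W=1$. For $a\in N\setminus\{0\}$, let $K'_a=K(a,r_a/2)$. We first construct a set $H$ that contains three edge-disjoint paths from each $K'_a$ to the root.

Markov's inequality gives $y_a(K'_a)\ge11/12$. By (3) and (7), the vector $\bar x=\min\{2x,1\}$ satisfies $\bar x(\delta(S))\ge3$ whenever $K'_a\subseteq S\subseteq V\setminus\{0\}$.

Color $N\setminus\{0\}$ independently and uniformly with four colors. Let $\mu(a,h)$ be the least total length of three edge-disjoint paths, each going from $K'_a$ to the root or to a ball $K'_b$ with $b\ne a$ of color $h$. Such paths exist because $\bar x\le1$.

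Fix $h$, and contract each ball $K'_b$ with $b$ of color $h$. Replace each remaining edge $e$ by $2\Delta\bar x_e$ copies, where $\Delta$ is a common denominator of $\bar x$. Apply Fact 2 with the contracted nodes and the root as terminals. At least $6\Delta$ paths end at each contracted node. With weight $1/(2\Delta)$, any $6\Delta$ of them form a flow of value 3 that respects unit capacities. Each path is used at most twice, so by integrality of minimum cost flows,

$$\sum_{b\text{ of color }h}\mu(b,h)\le2\ell\bar x\le4L.$$

As $\mu(a,h)$ does not depend on the color of $a$, the expectation of $\sum_a\mu(a,h)$ is at most $16L$. So we can fix a coloring with $\sum_{a,h}\mu(a,h)\le64L$.

By Lemma 2(a), a path from $K'_a$ to $K'_b$, or to $b=0$, has length at least $(r_a+r_b)/2$. Extending it to $a$ and $b$ by shortest paths inside the balls at most doubles its length. Let $H_0$ be the union of all the extended paths. Then $\ell(H_0)\le128L$.

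Say that $S\subseteq V\setminus\{0\}$ *holds* a center $a$ if $a\in S$ and $\delta(S)\cap H_0$ has no edge in $E(K'_a)$.

**Claim.** *If $S$ holds a center and $|\delta(S)\cap H_0|\le2$, then $S$ holds at least three centers.*

Suppose that $S$ holds $a$. Then all the paths chosen for $a$ start in $S$. At most two balls contain an edge of $\delta(S)\cap H_0$, so there are two colors for which no ball contains one. For each such color $h$, one of the three paths defining $\mu(a,h)$ avoids $\delta(S)$. This path ends in $S\cap K'_b$ for some $b\ne a$ of color $h$. Its extension to $b$ also avoids $\delta(S)$, so $S$ holds $b$. This proves the claim.

Starting from $H=H_0$, we now perform three rounds, $t=0,1,2$. Before round $t$, every set that holds a center has at least $t$ edges of $H$ in its cut. Let $\mathcal F$ be the family of those that have exactly $t$.

Let $X,Y\in\mathcal F$. By the claim, $X$ holds three centers, while $\delta(Y)\cap H_0$ has at most two edges. So $X$ holds a center $a$ such that $E(K'_a)\cap H_0$ avoids $\delta(X)\cup\delta(Y)$. Likewise, $Y$ holds such a center $b$. If $a\in Y$ or $b\in X$, then both $X\cap Y$ and $X\cup Y$ hold that center. Otherwise $X\setminus Y$ holds $a$ and $Y\setminus X$ holds $b$. In either case, the cuts of the two new sets have at most $2t$ edges of $H$ in total, by submodularity or posimodularity. Each has at least $t$, so both sets belong to $\mathcal F$. Hence $\mathcal F$ is uncrossable.

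Every $X\in\mathcal F$ contains three centers, so Lemma 3 gives $z^0(\delta(X)\setminus H)\ge3-t\ge1$. By Fact 3, we can complete round $t$ by adding edges of $E\setminus H$ of total length at most $4L+2r(N)$. After the three rounds, $\ell(H)\le140L+6r(N)$.

Every set $S$ with $K'_a\subseteq S\subseteq V\setminus\{0\}$ holds $a$. By Menger's theorem, $H$ contains three edge-disjoint paths from $K'_a$ to $0$. We may assume that they meet $K'_a$ only in their first nodes $u_1,u_2,u_3$.

Take a shortest path tree of $K'_a$ rooted at $a$, and let $t_a$ be the median of $u_1,u_2,u_3$ in this tree. The three tree paths from $t_a$ to these nodes are edge-disjoint, lie in $E(K'_a)$, and have total length at most $3r_a/2$. Adding them makes $t_a$ 3-edge connected to the root.

Finally, $r(N)\le2R$, and $R\le24A+\frac23L$ by Lemma 1. The total cost is therefore at most

$$140L+\tfrac{15}2\,r(N)+3R\le140L+18R\le152L+432A.\qquad■$$

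## 6. HARDNESS OF APPROXIMATION

We now show that the dependence on $k$ in Theorem 1 cannot be removed. An instance of the *group Steiner problem on trees* consists of a tree $\Gamma$ with root $0$, nonnegative integer edge costs $c$, and nonempty groups of nonroot nodes. The goal is to find a cheapest subtree that contains $0$ and meets every group. The *load* of an edge is the number of groups with a node below it.

**Theorem 5.** *Let $k\ge4$ and $\eta>0$. A polynomial $\alpha$-approximation algorithm for $k$ECSN with $f\equiv0$ yields a polynomial $(1+\eta)\alpha$-approximation algorithm for the group Steiner problem on trees in which all loads are at most $k-1$.*

**Proof.** We may assume that the optimum $c^*$ of the group Steiner instance is at least 1. Start with $\Gamma$, whose edges have lengths $c$ and are called *main* edges. For each group $g$, add a copy $\Gamma_g$ of the smallest subtree containing $0$ and $g$, with edges of length zero. Let $u_g$ denote the copy of $u$. Then add the following edges, all of length $\varepsilon$:

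- $k$ parallel edges between $u_g$ and $u$ if $u\in g$, and a single such edge if $u\notin g$;
- $k-1-\mathrm{load}(e)$ edges parallel to each main edge $e$.

Next, replace each node $u_g$ with $u\notin g$ by a path of length zero. Distribute its edges along this path so that all the new nodes have degree at most 3. We still call the resulting tree $\Gamma_g$. Let $\varepsilon=\eta/|E|$. One node of each $\Gamma_g$ receives demand $c(\Gamma)/\varepsilon$, and all other demands are zero.

Given an optimal group Steiner tree, take its edges together with all edges that are not main. The ends of each chosen main edge $e$ are joined by $k$ edge-disjoint paths: $e$ itself, its parallel edges, and one path through each of its $\mathrm{load}(e)$ copies. Since $k$-edge connectivity is transitive, every node $u$ of the chosen tree is $k$-edge connected to $0$. So is $u_g$ when $u\in g$. Installing one such $u_g$ for each group makes the assignment cost zero. Thus $\mathrm{OPT}\le c^*+\eta\le(1+\eta)c^*$.

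Conversely, consider a solution $(C,B)$ of cost $Z$. If some $\Gamma_g$ contains no concentrator, then $Z\ge c(\Gamma)$, and we return $\Gamma$. Otherwise each $\Gamma_g$ contains a concentrator. It has degree at least 4, so it is a node $u_g$ with $u\in g$.

Let $e$ be an edge on the path of $\Gamma$ from $u$ to $0$. The nodes below $e$, together with all nodes derived from their copies, form a set that separates $u_g$ from $0$. Its cut has exactly $k$ edges, namely $e$, its parallel edges, and its copies. Hence $e\in B$. So the main edges of $B$ contain a group Steiner tree, of cost at most $Z$. ■

Set cover with sets of size at most $k-1$ is the case where $\Gamma$ is a star and all loads are at most $k-1$. Trevisan [21] proved that it is NP-hard to approximate within $\ln k-O(\ln\ln k)$.

On trees with $p$ groups, all loads are at most $p$. Halperin and Krauthgamer [12] proved that no polynomial algorithm for this case has ratio $\log^{2-\eta}p$, for any fixed $\eta>0$, unless NP has quasi-polynomial Las Vegas algorithms. Taking $k=\max\{4,p+1\}$ in this case, we obtain the following.

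**Corollary 2.** *Let $\eta>0$. For every sufficiently large fixed $k$, it is NP-hard to approximate $k$ECSN within $(1-\eta)\ln k$. When $k$ is part of the input, there is no polynomial algorithm with ratio $\log^{2-\eta}k$ unless NP has quasi-polynomial Las Vegas algorithms. Both statements hold for $f\equiv0$.*

## 7. CONCLUSIONS

We studied two-level survivable networks whose backbone must be built on a given graph, with backbone and assignment costs derived from the same lengths. For each fixed $k$ the problem has a randomized constant-factor approximation algorithm, and the constant must grow with $k$ unless P = NP. Without installation costs, the cut inequalities give a constant-factor bound for two or three disjoint paths, but not for four or more.

We made no attempt to optimize the constants, and the exact gap for $k=2$ remains unknown. The right dependence on $k$, between the lower bounds of Corollary 2 and the $O(k)$ of Theorem 1, is also open. It would be interesting to find a tractable family of valid inequalities that restores a bounded gap for $k\ge4$, and to treat backbones that survive node failures.
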